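# Optimal Matrix Sketching for Query-Time Predicates over Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix sketch over a sliding window approximates the covariance of the $d$-dimensional rows that satisfy a single condition, namely that they are recent. Suppose that each row also carries a key, and that a query adds a predicate such as "the key lies in this disk", chosen from a family $\mathcal F$ after the rows have passed. In high dimension, the best general method known for this task is row sampling, whose space grows as $d/\varepsilon^2$ for covariance error $\varepsilon$.

In this paper, we determine the space required by every family $\mathcal F$. For large $d$ it is $\tilde\Theta(d\,r(\varepsilon)L)$ bits. Here $r(\varepsilon)$ is a discrepancy parameter of $\mathcal F$, and $L$ is the logarithm of the range of possible window masses. For halfspaces and balls in $\mathbb R^p$ we obtain $\Theta(d\,\varepsilon^{-2p/(p+1)}L)$ bits, with no logarithmic gap. Without predicates we obtain $\Theta(dL/\varepsilon)$ bits, which is $O(d/\varepsilon)$ machine words in all four standard window models. We also prove that sketches consisting of keyed rows cannot reach the general bound.

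## 1 Introduction

**Table 1.** Space for dimension $d$, error $\varepsilon$, window length $N$ and squared row norms at most $R$. We write $L=\log 2R$ for sequence-based windows and $L=\log 2NR$ for time-based windows. The table assumes that $d$ is at least $1/\varepsilon$ and at least the word length, and that $N\ge\varepsilon^{-9}\log 2R$. A tilde hides powers of $\log(1/\varepsilon)$ only.

| Sketch | Unit | No predicate | Halfspaces or balls in $\mathbb R^p$, fixed $p\ge2$ | Any family |
|---|---|---|---|---|
| Sampling [23] | numbers | $O(\frac d{\varepsilon^2}\log NR)$ | $O(\frac d{\varepsilon^2}\log NR)$ | $O(\frac d{\varepsilon^2}\log NR)$ |
| DS-FD [27], AeroSketch [28] | numbers | $O(\frac d\varepsilon L)$ | – | – |
| This paper | bits | $O(\frac d\varepsilon L)$ | $O(d\varepsilon^{-\frac{2p}{p+1}}L)$ | $\tilde O(d\,r(\varepsilon)L)$ |
| Lower bound (this paper) | bits | $\Omega(\frac d\varepsilon L)$ | $\Omega(d\varepsilon^{-\frac{2p}{p+1}}L)$ | $\tilde\Omega(d\,r(\varepsilon)L)$ |

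Sensors, networks and online services produce more vectors than can be stored. A matrix sketch keeps enough of such a stream $A$ to approximate $A^\top A$, from which principal components can be computed. Frequent Directions (FD) [11, 18] achieves spectral error $\varepsilon\|A\|_F^2$ with $O(1/\varepsilon)$ rows, where sampling uses $O(1/\varepsilon^2)$.

Analysts seldom want the covariance of an entire stream. The sliding window model [9] restricts attention to the last $N$ time steps, and Wei et al. [23] introduced matrix sketching in this model. Yin, Wen, Li, Wei, Zhang, Huang and Li [27] then gave DS-FD, which removes each heavy direction from an FD sketch and saves it as a timestamped *snapshot*. It stores $O(dL/\varepsilon)$ numbers, and they proved that deterministic algorithms need $\Omega(dL/\varepsilon)$ bits. Later work extended snapshots to matrix products [25, 26] and reduced the update time [28].

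Recency is only one way to select rows. One may want last hour's principal components within some distance of a chosen location. If the selected rows only need to be *counted*, the theory is well developed. Discrepancy gives summaries of $O(\varepsilon^{-2p/(p+1)})$ points for halfspaces in $\mathbb R^p$ [19]. Such summaries can be maintained in streams with small overhead [1, 5, 14], and discrepancy also yields space lower bounds [24]. For other scalar aggregates, query-time thresholds on one attribute are treated in [22].

**Motivations.** Neither line of work gives good covariance sketches under general predicates. FD gains over sampling by mixing rows, and a predicate may later separate the rows that were mixed. DS-FD avoids this because a window cuts the stream in one place. A halfspace has no such structure when keys arrive in arbitrary order. Discrepancy methods keep rows intact, but then their cost depends on the dimension: the covariance coreset of [14] has $O(\sqrt d/\varepsilon)$ rows even without predicates. We therefore ask: **for every family of predicates, can covariance be sketched in $d$ times the space that counting requires?**

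### 1.1 Our Contributions

We answer this question positively. The cost of counting enters through a parameter $r(\varepsilon)$, defined in Section 2.2, which lies between $1/\varepsilon$ and $\lceil1/\varepsilon^2\rceil$.

- **An algorithm for every family.** Our *anchored snapshots* use $\tilde O(d\,r(\varepsilon)L)$ bits (Theorem 2). For geometric ranges there is no logarithmic overhead. For disks in the plane, the dependence on $\varepsilon$ falls from $\varepsilon^{-2}$ to $\varepsilon^{-4/3}$.
- **Matching lower bounds.** For each individual family, the bound is optimal up to powers of $\log(1/\varepsilon)$. For halfspaces and balls it is optimal up to a constant (Theorem 4). The lower bounds allow randomization.
- **Ordinary windows in optimal bits.** Without predicates, $O(dL/\varepsilon)$ bits suffice (Theorem 3). The upper and lower bounds of [27] differ by a word length, which is at least of order $L$. Closing this gap gives $O(d/\varepsilon)$ words for unnormalized and time-based windows as well.
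- **A barrier for keyed rows.** Samples, coresets and the snapshots of DS-FD are stored rows that a query filters. With two categorical attributes, this format needs $\Omega(\varepsilon^{-4/3})$ rows, although $r(\varepsilon)=O(1/\varepsilon)$ (Theorem 5).

Unlike DS-FD, our algorithms are randomized. We study space only, and we report no experiments.

## 2 Preliminaries

This section defines the problem and the parameter that governs it. Rows are written as column vectors, $\|\cdot\|_2$ is the spectral norm, and $\|\cdot\|_F$ is the Euclidean norm of an array. Logarithms are binary, and $x\lesssim y$ means $x=O(y)$.

### 2.1 Problem Definition

Let $\mathcal F$ be a family of predicates $f:X\to\{0,1\}$ that contains the constant $1$. At time $t$, a key $x_t\in X$ and a row $a_t\in\mathbb R^d$ arrive. The window $W$ consists of the last $N$ time steps, and $\|A_W\|_F^2=\sum_{t\in W}\|a_t\|^2$ is its *mass*.

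**Problem 1 (Matrix Sketching with Predicates).** Given $0<\varepsilon\le1/2$, maintain a sketch that, at any time $T\ge N$ and for any $f\in\mathcal F$, returns a matrix $\hat M(f)$ with
$$\mathbb E\Big\|\hat M(f)-\sum_{t\in W}f(x_t)\,a_ta_t^\top\Big\|_2^2\le\big(\varepsilon\|A_W\|_F^2\big)^2 .$$

The stream and the query do not depend on the algorithm's coins. We call the square root of the left side the *RMS error*. The usual median trick gives error $O(\varepsilon)\|A_W\|_F^2$ with probability $1-\delta$ from $O(\log(1/\delta))$ copies. Symmetrizing $\hat M(f)$ and deleting its negative eigenvalues puts it in the form $B^\top B$ and at most doubles the error.

We use the four models of [27]. In the *sequence-based* model, $\|a_t\|^2\in[1,R]$ and $L=\log2R$. The *time-based* model also allows $a_t=0$, and there $L=\log2NR$. Each model is *normalized* if $R=1$.

A word has $b\ge\log(2NR/\varepsilon)$ bits and holds a key or a timestamp. *Space* is the expected number of bits kept between updates, including random seeds. Arithmetic within an update or a query is exact, and its scratch memory is not counted.

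### 2.2 The Factorization Norm

For a matrix $F$, the norm $\gamma_2(F)$ is the least $\gamma$ such that $F_{fi}=\langle q_f,v_i\rangle$ with all $\|v_i\|\le1$ and $\|q_f\|\le\gamma$. It approximates hereditary discrepancy within factors logarithmic in the number of rows of $F$ [20]. Define
$$\Gamma(k)=\max_{x_1,\dots,x_k\in X}\gamma_2\big((f(x_i))_{f\in\mathcal F,\,i\le k}\big),\qquad r(\varepsilon)=\min\{k:\Gamma(k)\le\varepsilon k\}.$$

The function $\Gamma$ is nondecreasing, and $\Gamma(1)=1$. Factoring $c$ groups of keys in orthogonal subspaces gives, for every integer $c\ge1$,
$$\Gamma(ck)\le\sqrt c\,\Gamma(k),\qquad\text{and hence}\qquad r(\varepsilon/c)\le c^2r(\varepsilon).\tag{1}$$

For finitely supported distributions $\pi$ on $\mathcal F$ and $\mu$ on $X$, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of
$$\Phi_{\pi,\mu}=\big(\sqrt{\pi(f)\mu(x)}\,f(x)\big)_{f,x}.$$
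All of them are at most $1$. The dual formula for $\gamma_2$ [17, Theorem 9] states that
$$\Gamma(k)=\max\Big\{\sum_{j\le k}\sigma_j:\ \pi\text{ arbitrary},\ |\operatorname{supp}\mu|\le k\Big\}.\tag{2}$$

**Lemma 1.** For all $\pi,\mu,k$ we have $\sum_{j\ge k}\sigma_j^2\le\Gamma(k)^2/k$. In particular, $\sigma_j\le2\Gamma(j)/j$.

**Lemma 2.** Fix $p\ge2$. If every $m$ predicates divide $X$ into $O(m^p)$ classes, then $\Gamma(k)=O(k^{1/2-1/(2p)})$. For halfspaces, and for balls, in $\mathbb R^p$ we have $\Gamma(k)=\Theta(k^{1/2-1/(2p)})$.

The hypothesis of Lemma 2 holds for all semialgebraic ranges of constant description complexity in $\mathbb R^p$ [19, Chapter 5]. Both lemmas are proved in Appendix A.1.

## 3 Our Method

We first sketch an *epoch*, which is a stream of at most $n$ keyed rows of norm at most $1$, where $n$ is a known power of two. We call these rows *units*. The target is $M(f)=\frac1n\sum_tf(x_t)a_ta_t^\top$.

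**Connection to range counting.** Streaming summaries for counting repeatedly discard half of a buffer and double the weight of the remainder [1, 13, 14]. On $s$ items, a random half has error about $\sqrt s$. A half of low discrepancy has error about $\Gamma(s)$.

**Extension to covariance.** For covariance there may be no such good half. We halve at random and dump a snapshot of the *error*. The snapshot holds $O(k)$ keys, called *anchors*, and $kd$ short counters. It reduces the error by a factor of order $\Gamma(k)/\sqrt k$, so $k=s$ recovers the counting bound $\Gamma(s)$. Two lemmas make this possible.

For each list $J$ of keys, fix a factorization $f(x_j)=\langle v^J_j,q^J_f\rangle$ in $\mathbb R^{|J|}$ with $\|v_j^J\|\le1$ and $\|q_f^J\|\le\Gamma(|J|)$. It is determined by $J$ and need not be stored. The first lemma extends it from a few anchors to a whole buffer.

**Lemma 3 (Anchors).** For any keys $x_1,\dots,x_s$ and any integer $k\ge1$, there is a random choice of a sublist $J$ with $|J|\le4k$ and vectors $u_1,\dots,u_s\in\mathbb R^{|J|}$ with $\sum_i\|u_i\|^2\le8s$, such that for every $f\in\mathcal F$,
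$$\mathbb E\sum_{i=1}^s\big(f(x_i)-\langle u_i,q^J_f\rangle\big)^2\le9s\,\Gamma(k)^2/k .$$

For an array $Y\in\mathbb R^{K\times d\times d}$ and $q\in\mathbb R^K$, write $Y[q]=\sum_jq_jY_{j,\cdot,\cdot}$. Given an integer $k\ge K/4$ and $\rho>0$, a *$(k,\rho)$-projection* of $Y$ consists of the $kd$ counters
$$c_t=\langle G_t,Y\rangle+\eta_t,\qquad t=1,\dots,kd.$$
The entries of $G_1,\dots,G_{kd}$ are $4\lceil\log2d\rceil$-wise independent signs, generated from a seed of $O(\log(2d)\log(2kd))=O(kd)$ bits. Given the signs, the rounding errors $\eta_t$ are independent, have mean zero, and satisfy $|\eta_t|\le\rho$. We decode by $\hat Y=\frac1{kd}\sum_tc_tG_t$.

**Lemma 4 (Counters).** Let $\hat Y_i$ be decoded from independent $(k_i,\rho_i)$-projections of fixed arrays $Y_i$. For any fixed vectors $q_i$,
$$\mathbb E\Big\|\sum_i(\hat Y_i-Y_i)[q_i]\Big\|_2^2\lesssim\sum_i\frac{(\|Y_i\|_F^2+\rho_i^2)\,\|q_i\|^2}{k_i}.$$

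These lemmas are proved in Appendices A.2 and A.3.

Several ingredients are borrowed. The counters are those of [4]. Sampling and then projecting the remainder is an algorithmic form of combining Maurey's empirical method [8] with the dual Sudakov inequality [21]. Lemma 3 uses weighted least squares from few values, as in [15], with the weights of [7]. The shrinking buffers below follow [13], and the rounding of rows follows [3]. The new step is to make the error of a halving decodable from a few anchors chosen after the buffer has been seen.

### 3.1 Algorithm Description

**Data structures.** Let $\ell\ge2$ be a power of two, and let $H=\log\ell$. A *grid vector* is an element of $d^{-1/2}\mathbb Z^d$ of norm at most $2$. Writing its coordinates in unary takes $O(d)$ bits. An *atom* is a key together with a matrix $Z=yz^\top$, where $y$ and $z$ are grid vectors. Thus $\|Z\|_F\le4$.

Level $h\in\{0,\dots,H\}$ has a buffer of atoms of weight $w_h=1/(\ell2^h)$. For $h\ge1$, its capacity and snapshot size are
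$$s_h=2\lceil\ell/(2h^2)\rceil,\qquad k_h=\lfloor w_hs_h^2\rfloor .$$
Note that $\ell/h^2\le s_h\le\ell$ and $k_h\le\ell/2^h$.

**Update algorithm.** Let unit $t$ occupy the interval $((t-1)/n,t/n]$, and cut $(0,1]$ into $\ell^2$ strata of length $w_H$. In each stratum choose a uniform point, and let $(x,a)$ be the unit that covers it. Round each coordinate of $a$ without bias to an adjacent multiple of $d^{-1/2}$. Doing this twice, independently, gives grid vectors $y,z$ with $\mathbb E\,yz^\top=aa^\top$. When the stratum ends, call Insert$(H,x,yz^\top)$.

> **Algorithm 1:** Insert$(h,x,Z)$
> 1. Append $(x,Z)$ to buffer $h$. Return if $h=0$ or the buffer has fewer than $s_h$ atoms.
> 2. Let $(x_i,Z_i)_{i\le s_h}$ be the buffer. If $k_h\ge1$, draw $J$ and $(u_i)$ from Lemma 3 with $k=k_h$.
> 3. For each consecutive pair of atoms, draw an independent uniform sign $\xi_{2i-1}=-\xi_{2i}$.
> 4. If $k_h\ge1$, form $Y=w_h\sum_i\xi_i\,u_i\otimes Z_i$ and put $\rho=w_h\sqrt{s_h}$. Store $J$ and a $(k_h,\rho)$-projection of $Y$ as a snapshot, rounding each counter without bias to an adjacent multiple of $\rho$.
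> 5. Empty the buffer. Call Insert$(h-1,x_i,Z_i)$, in order, for each $i$ with $\xi_i=-1$.

**Query algorithm.** Return
$$\hat M(f)=\sum_{h=0}^Hw_h\sum_{(x,Z)\text{ in buffer }h}f(x)Z+\sum_{\text{snapshots}}\hat Y[q^J_f].$$

### 3.2 Analysis

**Theorem 1.** The sketch of an epoch uses $O(\ell(d+b))$ bits. At any time and for every $f\in\mathcal F$,
$$\mathbb E\|\hat M(f)-M(f)\|_2^2\lesssim\frac1{\ell^2}\sum_{h=1}^{H}h^4\,\Gamma(\ell/2^h)^2 .$$

Appendix A.4 contains the proof.

## 4 Sequence-Based and Time-Based Models

### 4.1 High-Level Ideas

We make the timestamp part of the key, so that expiration becomes part of the predicate. The mass of the window is unknown in advance. As in [27], we keep one layer for each power of two that it might be near.

### 4.2 Algorithm Description

**Data structures.** There is a layer for each integer $j$ from $j_0$ to $\lceil\log(N\lceil R\rceil)\rceil$. We take $j_0=\lfloor\log N\rfloor$ in the sequence-based model and $j_0=0$ in the time-based model. This gives $O(L)$ layers. Their sketches use the keys $(x,t)$ and the family
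$$\mathcal F'=\{(x,t)\mapsto f(x)\mathbf 1[t>\tau]:\ f\in\mathcal F,\ \tau\in\mathbb Z\}.$$

**Update algorithm.** Replace a nonzero row $a$ by $m=\lceil\|a\|^2\rceil$ units $a/\sqrt m$. Layer $j$ cuts the units into epochs of length $2^j$. It keeps the sketches of the unfinished epoch and of the last finished epoch. It also keeps the timestamp of the last unit that it has dropped.

**Query algorithm.** Return $0$ if the last nonzero row has expired. Otherwise, take the lowest layer $j$ that has dropped no unit of $W$. Query its two sketches with $f(x)\mathbf 1[t>T-N]$, and return $2^j$ times the sum of their answers.

### 4.3 Analysis

**Theorem 2.** In all four models and for every $\mathcal F$, Problem 1 can be solved in
$$O\big((d+b)\,r(\varepsilon)\,L\log^7(1/\varepsilon)\big)\text{ bits}.$$
If $\Gamma(k)=O(k^\alpha)$ for a constant $0<\alpha\le1/2$, then $O\big((d+b)\,\varepsilon^{-1/(1-\alpha)}L\big)$ bits suffice.

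Appendix A.5 contains the proof. By Lemma 2, the exponent is $2p/(p+1)$ for semialgebraic ranges in $\mathbb R^p$.

## 5 Windows without Predicates

The family $\mathcal F=\{1\}$ gives the problem of [27]. Here the atoms stay in time order, so a window cuts at most one halved buffer on each level. Inside that buffer we use a signed version of the dump rule of [27], with grid vectors as snapshots. The whole buffers are handled by counters. This removes the logarithmic overhead of Theorem 2.

**Theorem 3.** For $\mathcal F=\{1\}$, Problem 1 can be solved in $O((d+b)L/\varepsilon)$ bits in all four models. For $d\ge b$, this is $O(d/\varepsilon)$ words.

Appendix A.6 contains the proof.

## 6 Space Lower Bound

We now show that these bounds cannot be improved for any family, apart from the stated logarithms. The proof encodes bits in the singular vectors of $\Phi_{\pi,\mu}$. It obtains the factor $L$ from blocks of geometrically decreasing mass, as in [9, 27].

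**Theorem 4.** Let $\varepsilon$ be sufficiently small and $N\ge\varepsilon^{-9}\log2R$. In each of the four models, every algorithm for Problem 1 needs:

- (a) $\Omega\big(d\,r(\varepsilon)L/\log(1/\varepsilon)\big)$ bits, for every $\mathcal F$, if $d\ge1/\varepsilon$;
- (b) $\Omega\big(d\,\varepsilon^{-1/(1-\alpha)}L\big)$ bits, if $\Gamma(k)=\Theta(k^\alpha)$ for a constant $0<\alpha\le1/2$ and $d\ge2$;
- (c) $\Omega(dL/\varepsilon)$ bits, for $\mathcal F=\{1\}$, if $d\ge1/\varepsilon$.

*Proof.* Suppose that $\mu$ is supported on $k=O(\varepsilon^{-2})$ keys $x_1,\dots,x_k$, and that
$$\sigma_j\ge80g\varepsilon\quad\text{for some }\pi,\text{ some }j,\text{ and an integer }1\le g\le d/2.\tag{3}$$
We first show that $\Omega(gjdL)$ bits are needed.

*A code.* Let $d'=\lfloor d/2\rfloor$, and let the columns of $V$ be the top $j$ right singular vectors of $\Phi_{\pi,\mu}$. For $z\in\{\pm1\}^{j\times d'}$, let $c_i$ be row $i$ of $Vz$ multiplied by $\sqrt{\mu(x_i)/(jd')}$. By Cauchy–Schwarz, $\sum_i\|c_i\|\le1$. Put $y_z(f)=\sum_if(x_i)c_i$. If $z$ and $z'$ differ in a fraction $\beta$ of their entries, then
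$$\mathbb E_{f\sim\pi}\|y_z(f)-y_{z'}(f)\|^2=\frac{\|\Phi_{\pi,\mu}V(z-z')\|_F^2}{jd'}\ge4\sigma_j^2\beta.\tag{4}$$

*A block.* Let $n$ be a multiple of $n_0=g\lceil k/\varepsilon\rceil=O(\varepsilon^{-4})$. A block has $g$ groups of $n/g$ rows, and each group has its own uniform $z$. Place the vectors $c_i$ in the last $d'$ coordinates of $\mathbb R^d$. For each $i$, group $\nu$ contains $\lfloor\|c_i\|n/g\rfloor$ copies of $(e_\nu+c_i/\|c_i\|)/\sqrt2$ with key $x_i$. The group is padded with copies of $e_\nu$.

In the covariance of the block under $f$, the last $d'$ entries of row $\nu$ are within distance $k/2$ of $\frac n{2g}y_z(f)$. An estimate of these entries with RMS error $19\varepsilon n$ therefore gives $y_z(f)$ with RMS error at most $39g\varepsilon$. Decode to the nearest codeword in $L_2(\pi)$, which at most doubles the error. By (3) and (4), the expected fraction of wrong bits is at most $(39/80)^2<1/4$.

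*The stream.* Let $R'$ be the largest power of two not exceeding $R$. For $i\ge0$, take an independent block of $2^in_0/\min(2^i,R')$ rows, and scale them to squared norm $\min(2^i,R')$. This block has mass $m_i=2^in_0$.

Keep the blocks with at most $N/4$ rows. The heaviest has mass more than $NR'/8$. In the sequence-based model, also discard the blocks with $m_i<N/8$. In both models $\Omega(L)$ blocks remain, and they have at most $N/2+n_0\log2R\le N$ rows in total. Present them from heaviest to lightest, and record the state of the algorithm.

*Decoding.* Continue from this state with filler rows, equal to $e_1$ in the sequence-based model and to $0$ in the time-based model. Fillers do not affect the entries used above. The window that starts with block $i$ has mass at most $10m_i$. The window that starts just after it has mass at most $9m_i$. Subtracting their answers estimates the entries for block $i$ with RMS error at most $19\varepsilon m_i$.

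Thus $\Omega(gjdL)$ independent uniform bits are recovered from the state with average error probability below $1/4$. By Fano's inequality the state has entropy $\Omega(gjdL)$, and hence expected length $\Omega(gjdL)$.

It remains to arrange (3) in each case.

(a) Let $k=r(160\varepsilon)-1$. Then $k=\Omega(r(\varepsilon))$ by (1), and $\Gamma(k)>160\varepsilon k$. Choose $\pi,\mu$ attaining (2). The singular values that are at least $80\varepsilon$ sum to more than $80\varepsilon k$. One of them therefore satisfies $j\sigma_j\ge80\varepsilon k/(1+\ln k)$. Take $g=\lfloor\sigma_j/(80\varepsilon)\rfloor\le d/2$. Then $gj=\Omega(k/\log(1/\varepsilon))$.

(b) Let $k=Cj$ for a large constant integer $C$, and choose $\pi,\mu$ attaining (2). Lemma 1 gives $\sum_{i<j}\sigma_i=O(j^\alpha)\le\Gamma(k)/2$. Hence $\sigma_j\ge\Gamma(k)/(2k)=\Omega(j^{\alpha-1})$. Condition (3) holds with $g=1$ and $j=\Theta(\varepsilon^{-1/(1-\alpha)})$.

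(c) Take $k=j=1$, so that $\sigma_1=1$, and let $g=\lfloor1/(80\varepsilon)\rfloor$. ∎

Our last result explains why the snapshots of Section 3 are not rows. A *keyed-row sketch* is a possibly random list of keys with arbitrary vectors $z$ attached. It answers $f$ with the sum of $zz^\top$ over the entries whose key satisfies $f$.

**Theorem 5.** Let the keys be pairs of integers. Let $\mathcal F$ consist of the constant $1$, the predicates $f_i$ that test whether the first attribute is $i$, and the predicates $f'_j$ that test whether the second is $j$. Then $r(\varepsilon)=O(1/\varepsilon)$. However, on some input of dimension $O(\varepsilon^{-2/3})$, every keyed-row sketch with the guarantee of Problem 1 has $\Omega(\varepsilon^{-4/3})$ rows in expectation.

Appendix A.7 contains the proof.

## 7 Conclusion

We have determined the space of covariance sketching over sliding windows for every family of query-time predicates, up to powers of $\log(1/\varepsilon)$ when $d$ is large. For halfspaces, balls and ordinary windows, the bounds match in bits up to a constant. We leave open the remaining logarithmic factors for general families, deterministic algorithms of the same size, and an update time comparable to that of FD.

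## References

[1] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, K. Yi. Mergeable summaries. *ACM TODS*, 2013.

[2] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 1990.

[3] D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnović. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.

[4] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

[5] A. Bagchi, A. Chaudhary, D. Eppstein, M. T. Goodrich. Deterministic sampling and range counting in geometric data streams. *ACM TALG*, 2007.

[6] K. Ball. Eigenvalues of Euclidean distance matrices. *J. Approx. Theory*, 1992.

[7] C. Boutsidis, P. Drineas, M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM J. Comput.*, 2014.

[8] B. Carl. Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. *Ann. Inst. Fourier*, 1985.

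[9] M. Datar, A. Gionis, P. Indyk, R. Motwani. Maintaining stream statistics over sliding windows. *SIAM J. Comput.*, 2002.

[10] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[11] M. Ghashami, E. Liberty, J. M. Phillips, D. P. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. *SIAM J. Comput.*, 2016.

[12] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*, 1995.

[13] Z. Karnin, K. Lang, E. Liberty. Optimal quantile approximation in streams. *FOCS*, 2016.

[14] Z. Karnin, E. Liberty. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019.

[15] D. Krieg, M. Ullrich. Function values are enough for $L_2$-approximation. *Found. Comput. Math.*, 2021.

[16] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[17] T. Lee, A. Shraibman, R. Špalek. A direct product theorem for discrepancy. *CCC*, 2008.

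[18] E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.

[19] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[20] J. Matoušek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. *IMRN*, 2020.

[21] A. Pajor, N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS*, 1986.

[22] S. Tirthapura, D. P. Woodruff. A general method for estimating correlated aggregates over a data stream. *Algorithmica*, 2015.

[23] Z. Wei, X. Liu, F. Li, S. Shang, X. Du, J.-R. Wen. Matrix sketching over sliding windows. *SIGMOD*, 2016.

[24] Z. Wei, K. Yi. Tight space bounds for two-dimensional approximate range counting. *ACM TALG*, 2018.

[25] H. Xian, Q. Guo, J. Zhang, S. Wang. Optimal approximate matrix multiplication over sliding window. arXiv:2502.17940.

[26] Z. Yao, M. Chen, C. Chen. Optimal approximate matrix multiplication over sliding windows. arXiv:2502.18830.

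[27] H. Yin, D. Wen, J. Li, Z. Wei, X. Zhang, Z. Huang, F. Li. Optimal matrix sketching over sliding windows. *PVLDB* 17(9), 2024.

[28] H. Yin, D. Wen, J. Li, Z. Wei, X. Zhang, P. Zhao, Z.-H. Zhou. AeroSketch: Near-optimal time matrix sketch framework for persistent, sliding window, and distributed streams. *SIGMOD*, 2026.

## A Appendix

### A.1 Proofs of Lemmas 1 and 2

Let $\phi_x\in L_2(\pi)$ be the function $f\mapsto f(x)$. By the Eckart–Young theorem, every subspace $E$ of dimension less than $k$ satisfies
$$\sum_{j\ge k}\sigma_j^2\le\mathbb E_{x\sim\mu}\operatorname{dist}(\phi_x,E)^2.\tag{5}$$

*Proof of Lemma 1.* Draw $x_1,\dots,x_k$ independently from $\mu$. Factor $f(x_i)=\langle v_i,q_f\rangle$ with $\|v_i\|\le1$ and $\|q_f\|\le\Gamma(k)$. The map $Q:v\mapsto(\langle v,q_f\rangle)_f\in L_2(\pi)$ satisfies $Qv_i=\phi_{x_i}$, and its Hilbert–Schmidt norm is at most $\Gamma(k)$.

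Put $S=\sum_iv_iv_i^\top$ and $z_i=(I+S)^{-1}v_i$. Since $S\succeq v_iv_i^\top$, we have $\langle v_i,z_i\rangle\le1/2$. Moreover,
$$z_i=v_i-Sz_i=(1-\langle v_i,z_i\rangle)v_i-\sum_{j\ne i}\langle v_j,z_i\rangle v_j .$$
Hence the distance $\delta_i$ from $\phi_{x_i}$ to the span of the other $k-1$ functions is at most $2\|Qz_i\|$.

As $\sum_iz_iz_i^\top=S(I+S)^{-2}\preceq I/4$, we obtain $\sum_i\delta_i^2\le\Gamma(k)^2$. By symmetry, $\mathbb E\,\delta_k^2\le\Gamma(k)^2/k$, and (5) gives the first claim. The second follows by taking $k=\lceil j/2\rceil$. ∎

*Proof of Lemma 2.* We use the packing lemma [12; 19, Lemma 5.14] for the dual set system. Under our hypothesis, it says that a set of keys whose pairwise distances $\Pr_\pi[f(x)\ne f(y)]$ exceed $\delta$ has $O(\delta^{-p})$ elements. This distance equals $\|\phi_x-\phi_y\|^2$. Applying (5) to the span of a maximal such set gives $\sum_{i>j}\sigma_i^2=O(j^{-1/p})$. Thus $\sigma_j=O(j^{-1/2-1/(2p)})$, and (2) gives the upper bound.

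The lower bound uses the methods of [2, 6]. Take $k$ points of a grid of spacing $\delta=1/\lceil k^{1/p}\rceil$ in $[0,1]^p$, and let $\mu$ be uniform on them. Draw a halfspace with a uniform unit normal and a uniform offset in $[-\sqrt p,\sqrt p]$. It separates $x$ and $y$ with probability proportional to $\|x-y\|$. The integral $\int_0^\infty(1-e^{-\|x-y\|^2/t^2})\,dt$ is also proportional to $\|x-y\|$. So there are positive constants $c,c'$ such that, whenever $\sum_iz_i=0$,
$$\mathbb E\Big(\sum_iz_if(x_i)\Big)^2=-c\sum_{i,j}z_iz_j\|x_i-x_j\|=c'\int_0^\infty\sum_{i,j}z_iz_je^{-\|x_i-x_j\|^2/t^2}\,dt .$$

The integrand is nonnegative, because the Gaussian kernel is positive semidefinite. When $t$ is below a small constant multiple of $\delta$, diagonal dominance makes it at least $\|z\|^2/2$. Hence $\sigma_{k-1}=\Omega(\sqrt{\delta/k})$, and (2) gives $\Gamma(k)=\Omega(k^{1/2-1/(2p)})$. Finally, every subset of a finite set that a halfspace cuts out is also cut out by a ball. ∎

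### A.2 Proof of Lemma 3

If $s\le4k$, let $J$ be the whole list and put $u_i=v_i^J$. Assume now that $s>4k$, and put $\tau=s\Gamma(k)^2/k$.

Identify $f$ with its vector of values in $\{0,1\}^s$. There are finitely many such vectors, and the set of permitted choices $(J,u)$ is compact. By the minimax theorem, it suffices to find, for each distribution $\pi$, one choice whose $\pi$-average error is at most $9\tau$.

Let $\mu$ be uniform on the $s$ positions, and let the columns of $V\in\mathbb R^{s\times k}$ be the top $k$ right singular vectors of $\Phi_{\pi,\mu}$. Put $f^\perp=f-VV^\top f$ and $\beta_i=\mathbb E_\pi(f^\perp_i)^2$. Lemma 1 gives $\sum_i\beta_i\le\tau$.

We apply dual-set sparsification [7, Lemma 3.6] in the following form. If $V^\top V=I_k$ and $c_1,\dots,c_s\ge0$, there is a diagonal matrix $D\succeq0$ with at most $4k$ nonzero entries such that
$$V^\top DV\succeq I/4\qquad\text{and}\qquad\sum_iD_{ii}c_i\le\sum_ic_i .$$
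With $c_i=\beta_i/\tau+1/s$, we get $\sum_iD_{ii}\beta_i\le2\tau$ and $\operatorname{tr}D\le2s$.

Let $J$ be the support of $D$, and let $C=V(V^\top DV)^{-1}V^\top D$. The columns of $C$ outside $J$ vanish. We also have $CV=V$ and $\|Cz\|^2\le4z^\top Dz$ for all $z$.

Define $u_i=\sum_{j\in J}C_{ij}v^J_j$. Then $\langle u_i,q_f^J\rangle=(Cf)_i$. Applying the bound on $C$ to each coordinate gives $\sum_i\|u_i\|^2\le4\operatorname{tr}D\le8s$. Finally, $f-Cf=f^\perp-Cf^\perp$ is a difference of orthogonal vectors, so
$$\mathbb E_\pi\|f-Cf\|^2\le\tau+4\sum_iD_{ii}\beta_i\le9\tau.\qquad∎$$

### A.3 Proof of Lemma 4

Put $\nu_i=(\|Y_i\|_F+\rho_i)\|q_i\|$ and $v^2=\sum_i\nu_i^2/k_i$. The error is $Q_1+Q_2$, where
$$Q_1=\sum_{i,t}\frac{\langle G_{it},Y_i\rangle G_{it}[q_i]-Y_i[q_i]}{k_id},\qquad Q_2=\sum_{i,t}\frac{\eta_{it}G_{it}[q_i]}{k_id}.$$
Let $Q_3$ be $Q_2$ with each $\eta_{it}$ replaced by $\rho_i$ times a fresh uniform sign. Symmetrization and the contraction principle [16], applied conditionally on the $G_{it}$, give $\mathbb E\|Q_2\|_2^2\le4\,\mathbb E\|Q_3\|_2^2$. It remains to bound $Q\in\{Q_1,Q_3\}$.

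Suppose first that all signs are independent, and fix unit vectors $y,z$. A product of two subgaussian variables is subexponential. Thus $y^\top Qz$ is a sum of independent centered terms, and term $(i,t)$ has subexponential norm $O(\nu_i/(k_id))$. Each of these norms is $O(v/d)$, and their squares sum to $O(v^2/d)$. Bernstein's inequality gives
$$\Pr\big[|y^\top Qz|>\lambda v\big]\le2e^{-c\lambda d}\qquad(\lambda\ge1).$$
A union bound over two $1/4$-nets of size $9^d$ gives $\Pr[\|Q\|_2>2\lambda v]\le2\cdot81^de^{-c\lambda d}$. For $\kappa=\lceil\log2d\rceil\le2d$, integration yields $\mathbb E\|Q\|_2^{2\kappa}\le(Cv)^{2\kappa}$ with an absolute constant $C$.

Now $\operatorname{tr}(QQ^\top)^\kappa$ is a polynomial of degree at most $4\kappa$ in the entries of the $G_{it}$. Its expectation is therefore the same under $4\kappa$-wise independence. For the actual signs,
$$\mathbb E\|Q\|_2^2\le\big(\mathbb E\operatorname{tr}(QQ^\top)^\kappa\big)^{1/\kappa}\le d^{1/\kappa}(Cv)^2\le2C^2v^2.\qquad∎$$

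### A.4 Proof of Theorem 1

*Space.* Level $h$ receives at most $1/w_h$ atoms. So level $0$ holds at most $\ell$ atoms, and level $h\ge1$ is halved at most $1/(w_hs_h)$ times. For fixed vectors $z_i$, the paired signs satisfy
$$\mathbb E\Big\|\sum_i\xi_iz_i\Big\|^2\le2\sum_i\|z_i\|^2.\tag{6}$$
Hence $\mathbb E\|Y\|_F^2\le256w_h^2s_h=256\rho^2$. Each counter is thus $\rho$ times an integer of expected magnitude $O(1)$, which we write in unary. A snapshot takes $O(k_h(d+b))$ expected bits. Since $k_h/(w_hs_h)\le s_h$, level $h$ takes $O(s_h(d+b))$ bits. Finally, $\sum_hs_h=O(\ell)$.

*Error.* Let $M_0(f)$ be the sum of $w_Hf(x)Z$ over all atoms sent to level $H$. The completed strata contribute independent centered errors to $M_0(f)-M(f)$, each with second moment at most $16w_H^2$ in Frobenius norm. The unfinished stratum contributes at most $w_H$. So this difference has RMS norm at most $5/\ell$.

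A halving decreases the weighted sum of the buffers under $f$ by $w_h\sum_i\xi_if(x_i)Z_i$. This matrix equals $Y[q_f^J]+P$, where
$$P=w_h\sum_i\xi_i\big(f(x_i)-\langle u_i,q_f^J\rangle\big)Z_i .$$
When $k_h=0$, we read $u_i$ and $Y$ as zero. Therefore
$$M_0(f)-\hat M(f)=\sum_{\text{halvings}}P+\sum_{\text{snapshots}}(Y-\hat Y)[q_f^J].$$

The signs of a halving are drawn after its anchors. The matrices $P$ are thus martingale differences, and their second moments in Frobenius norm add. By (6) and Lemma 3, each has second moment $O(w_h^2s_h\Gamma(k_h)^2/k_h)$ when $k_h\ge1$.

The projections do not influence any other step. We may therefore condition on everything else and apply Lemma 4 to the second sum. By (1), $\|q_f^J\|\le\Gamma(4k_h)\le2\Gamma(k_h)$. Each snapshot again contributes $O(w_h^2s_h\Gamma(k_h)^2/k_h)$.

If $k_h\ge1$, then $k_h\ge w_hs_h^2/2$, and level $h$ contributes in total
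$$O\big(w_h\Gamma(k_h)^2/k_h\big)=O\big(\Gamma(k_h)^2/s_h^2\big).$$
If $k_h=0$, each $P$ has second moment $O(w_h^2s_h)$, and the level contributes $O(w_h)=O(1/s_h^2)$. Both bounds are $O(h^4\Gamma(\ell/2^h)^2/\ell^2)$. ∎

### A.5 Proof of Theorem 2

Let the window contain $n_W\ge1$ units, so that $n_W\le2\|A_W\|_F^2$. Layer $j$ never drops any of the last $2^j$ units. In particular, the top layer covers $W$.

If the query uses a layer $j>j_0$, then layer $j-1$ has dropped a unit of $W$, and so $n_W>2^{j-1}$. If it uses layer $j_0$, then $n_W\ge2^{j_0}$. In both cases $2^j\le4\|A_W\|_F^2$. It is therefore enough that each epoch has RMS error at most $\varepsilon/8$.

Let $\Gamma'$ be defined as $\Gamma$ is, but for $\mathcal F'$. Sort any $2^e$ keys by timestamp. Every suffix is a disjoint union of dyadic blocks, at most one of each size $2^i$. This writes the matrix of $\mathcal F'$ as a sum of $e+1$ matrices, where each row of the $i$-th is supported in a single block of size $2^i$. Factoring these blocks in orthogonal subspaces shows that the $i$-th matrix has $\gamma_2$ norm at most $\Gamma(2^i)$. Hence
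$$\Gamma'(2^e)\le\sum_{i=0}^e\Gamma(2^i).$$

If $\Gamma(k)=O(k^\alpha)$, then $\Gamma'(2^e)=O(2^{\alpha e})$. Since $\sum_hh^42^{-2\alpha h}$ converges, Theorem 1 gives RMS error $O(\ell^{\alpha-1})$. We take $\ell=\Theta(\varepsilon^{-1/(1-\alpha)})$.

For a general family, Theorem 1 gives RMS error $O(\log^{7/2}\ell\cdot\Gamma(\ell)/\ell)$. For $\ell\ge r(\varepsilon)$, inequality (1) gives $\Gamma(\ell)/\ell\le\varepsilon\sqrt{2r(\varepsilon)/\ell}$. We take $\ell=\Theta(r(\varepsilon)\log^7(1/\varepsilon))$.

In both cases there are $O(L)$ sketches of $O(\ell(d+b))$ bits each. ∎

### A.6 Proof of Theorem 3

By the first two paragraphs of A.5, it suffices to answer suffix queries on one epoch with RMS error $O(1/\ell)$ in $O(\ell(d+b))$ bits. We keep the strata, buffers and halving of Section 3, store with each atom the index of its stratum, and replace the snapshots.

Record the timestamps of the units at the positions $1/\ell,2/\ell,\dots,1$. They let us move the start of a suffix to a multiple of $1/\ell$, at a cost of at most $1/\ell$. A pair on level $h\ge1$ comes from an aligned interval of length $2w_h\le1/\ell$, so the new boundary splits no pair. As in A.4, the initial sampling has RMS error $O(1/\ell)$.

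Number the atoms of level $h$ in order of arrival, and put
$$D_i=w_h\xi_{2i-1}(Z_{2i-1}-Z_{2i}),\qquad\text{so that}\qquad\|D_i\|_F\le8w_h .$$
These are at most $1/(2w_h)$ martingale differences. The halving error of level $h$ on the suffix is a difference of two of their prefix sums. It is enough to estimate every such prefix sum with RMS error $O(\theta)$, where $\theta=1/(\ell h^2)$, because these errors add up to $O(1/\ell)$. A prefix consists of some whole buffers and a part of one more.

*Part of a buffer.* When a buffer is halved, start from $C=0$ and add its matrices $D_i$ in order. After each addition, repeat the following step while $\|C\|_2>\theta$. Find grid vectors $y,z$ with $y^\top Cz\ge\theta$, store $(i,y,z)$, and subtract $\frac\theta{16}yz^\top$ from $C$. Such vectors exist, because independent unbiased roundings of the top singular vectors give $\mathbb E\,y^\top Cz=\|C\|_2$. The stored triples determine every prefix sum within the buffer to error $\theta$.

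We count the triples with the potential of [10]. Each subtraction lowers $\|C\|_F^2$ by at least $\theta^2/8-\theta^2/16=\theta^2/16$. Each addition raises its expectation by at most $64w_h^2$. So the level stores $O(w_h/\theta^2)=O(\ell h^4/2^h)$ triples in expectation, each of $O(d+b)$ bits.

*Whole buffers.* The level is halved at most $B=1/(w_hs_h)\le h^22^h$ times. A prefix of these halvings is a union of $O(h)$ dyadic intervals. Let $Y$ be the sum of the $D_i$ over a dyadic interval of $2^e$ halvings. Then
$$\mathbb E\|Y\|_F^2\le\rho^2,\qquad\text{where }\rho^2=32\cdot2^es_hw_h^2 .$$
Put $k=\lfloor h^2\rho^2/\theta^2\rfloor$. If $k=0$, estimate $Y$ by zero. Otherwise, maintain a $(k,\rho)$-projection of $Y$ with $K=1$. To do so, add the contribution of each halving to each counter after rounding it without bias to an adjacent multiple of $\rho/2^e$. The accumulated rounding error of a counter has mean zero and magnitude at most $\rho$.

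In both cases the RMS error for the interval is $O(\theta/h)$, using Lemma 4 when $k\ge1$. The RMS error for the prefix is therefore $O(\theta)$.

Each counter is stored as an integer of expected magnitude $O(2^e)$, which takes $O(h)$ expected bits in binary. For each of the $O(h)$ values of $e$, there are at most
$$(B/2^e)\,kd\le32\,d\ell h^6/2^h$$
counters. The projections of the level thus take $O(d\ell h^8/2^h)$ bits.

Summing over $h$ gives $O(\ell(d+b))$ bits, and we take $\ell=\Theta(1/\varepsilon)$. The statement about words follows from $L\le b$. ∎

### A.7 Proof of Theorem 5

Each key satisfies exactly three predicates. Hence $\Gamma(k)\le\sqrt3$ and $r(\varepsilon)=O(1/\varepsilon)$.

For $i,j\in[m]$, let the input contain the row $(e_i,e_j)\in\mathbb R^{2m}$ with key $(i,j)$. The permitted RMS error is $2\varepsilon m^2$. For a random matrix $E$, write $[E]=(\mathbb E\|E\|_F^2)^{1/2}$. Suppose that each row of an $m\times m$ matrix $E$ is part of a row of the error of some query. Then $[E]\le\eta$, where $\eta=2\varepsilon m^{5/2}$. The same holds with columns in place of rows.

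Write a stored row with key $(i,j)$ as $(\alpha e_i+y,\ \beta e_j+y')$, where $y\perp e_i$ and $y'\perp e_j$. Summing over the stored rows, define
$$U=\sum yy^\top,\qquad U'=\sum y'y'^\top,\qquad V=\sum yy'^\top .$$

Let row $i$ of a matrix $P$ be row $i$ of the upper left block of the answer to $f_i$. Exact answers would give $mI$, so $[P-mI]\le\eta$. The off-diagonal part of $P$ is $P_0=\sum\alpha e_iy^\top$, and therefore $[P_0]\le\eta$. The upper left block of the answer to the constant predicate is $P+P_0^\top+U$, and its exact value is also $mI$. It follows that $[U]\le3\eta$. By symmetry, $[U']\le3\eta$. Since $\|V\|_F^2\le\|U\|_F\|U'\|_F$, we get $[V]\le3\eta$.

Next let $S_{ij}$ be entry $(i,j)$ of the upper right block of $\hat M(f_i)+\hat M(f'_j)-\hat M(1)$. Exact answers would give $S=\mathbf 1\mathbf 1^\top$, so $[S-\mathbf 1\mathbf 1^\top]\le3\eta$.

A stored row enters $S_{ij}$ with coefficient $1$, $0$ or $-1$, according as its key agrees with $(i,j)$ in two, one or zero attributes. If no stored row has key $(i,j)$, then $S_{ij}=-V_{ij}$. So if $K$ rows are stored, $S+V$ has at most $K$ nonzero entries, and
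$$m^2-\mathbb EK\le[S+V-\mathbf 1\mathbf 1^\top]^2\le36\eta^2=144\,\varepsilon^2m^5 .$$
Taking $m=\lfloor(288\varepsilon^2)^{-1/3}\rfloor$ gives $\mathbb EK\ge m^2/2=\Omega(\varepsilon^{-4/3})$. ∎
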